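# Object Identification versus Two-Group Identification with Tight Bounds under a Uniform Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the group of an unknown object can take far fewer binary queries than finding the object itself. We ask how large this saving can be for a typical grouping. For unit-cost queries and a uniform prior on $M$ objects, we prove that the optimal expected cost of object identification is $\Theta(\log M+D)$, where $D$ is the optimal cost of group identification averaged over all two-group labelings. Consequently, with at most $2^{\sqrt M}$ available queries, at least half of all two-group problems cost a constant fraction of object identification. In the same setting, if every two-group problem has a tree of depth $W$, then any grouping can be identified at an expected cost of its entropy plus $(1+o(1))W\log_2W$, and this leading constant is optimal. For nonuniform priors, the two upper bounds acquire an extra term: $D$ or $W$ times a double logarithm of the ratio of the largest to the smallest probability. The results concern optimal trees and do not give efficient algorithms.

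## 1 Introduction

Many problems in diagnosis and active learning [1, 2] have the following form. An object $\theta$ is drawn from $\Theta=\{\theta_1,\dots,\theta_M\}$ according to a known prior $\Pi$. A collection $Q$ of $N$ subsets of $\Theta$ is available, and each query reveals whether $\theta$ lies in one of them. In *object identification*, one seeks a decision tree of least expected depth that determines $\theta$. Finding such a tree is NP-hard [3], and generalized binary search (GBS) is the standard greedy substitute [2].

In *group identification*, the objects carry labels and only the label of $\theta$ is required. Group GBS [4], EC² [5] and the modified Group GBS of Bellala and Scott [6] are greedy rules that take the labels into account, and Cicalese, Laber and Saettler [7] give an $O(\log M)$ approximation. These algorithms are motivated by the saving that labels can bring. If all queries are singletons and one object forms a group by itself, one query finds the group, whereas finding a uniformly drawn object takes about $M/2$ queries [5].

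That grouping was chosen to fit the queries. Can a set of queries make *typical* groupings much cheaper than the object? Entropy gives one way. If every subset is a query, each two-group problem costs at most 1, while the object costs at least $\log_2M$. In the other direction, the index of the object can be found one bit at a time. This costs $O(D\log M)$, where $D$ is the average cost of a two-group problem, and leaves room for a gap much larger than the entropy.

The closest earlier results that we know bound object identification through the extended teaching dimension $E$. Moshkov [8] and Hegedűs [9] showed that the optimal worst-case depth lies between $\max\{E,\log M\}$ and $O(E\log M/\log E)$, and that the upper bound can be attained; see also [10]. A fractional version of $E$ gives a bound of the same form on expected depth [11]. These bounds leave an unbounded gap, because the upper bound multiplies the two obstacles.

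In this paper, we show that for a uniform prior the product $D\log M$ can be replaced by the sum $D+\log M$, up to an absolute constant. Both terms are lower bounds, so this determines the optimal cost of object identification within a constant factor for every set of unit-cost queries. We then replace objects by arbitrary groups. The analogous constant-factor statement fails, and we determine the worst excess over the entropy, including its leading constant.

### 1.1 Notation

As in [6], a problem is a triple $(\mathbf B,\Pi,\mathbf y)$, where $\mathbf B$ is the $M\times N$ matrix of answers, $\Pi=(\pi_1,\dots,\pi_M)$, and $\mathbf y$ lists the group labels. We assume that $M\ge2$, the rows of $\mathbf B$ are distinct, all $\pi_i>0$, and every query costs 1. Logarithms are to base 2. We write $H(\Pi)$ and $H(\mathbf y)$ for the entropies of the object and of its label, and $H_2$ for the binary entropy function.

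Let $d_T(\theta)$ be the depth of $\theta$ in a tree $T$, and let $c_{\rm avg}(T)=\sum_i\pi_id_T(\theta_i)$. Let $T^*_{\mathbf y}$ be an optimal tree for $\mathbf y$, with cost $c^*(\mathbf y)$. When all labels are distinct, we denote this cost by $c_{\rm id}$. Kraft's inequality gives $c^*(\mathbf y)\ge H(\mathbf y)$ [4]. Define

$$D:=2^{-M}\sum_{\mathbf y\in\{0,1\}^M}c^*(\mathbf y),\qquad \lambda:=\log\Big(1+\log\frac{\pi_{\max}}{\pi_{\min}}\Big).$$

Let $W$ be the least integer such that every $\mathbf y\in\{0,1\}^M$ is identified by a tree of depth at most $W$.

The *weight classes* are the nonempty sets $\{\theta_i:2^j\le\pi_i/\pi_{\min}<2^{j+1}\}$, for $j=0,1,\dots$. There are at most $2^\lambda$ of them, and $\lambda=0$ for the uniform prior. A tree *separates* a set if it sends its members to distinct leaves. All constants hidden by $O(\cdot)$ are absolute.

## 2 Objects versus Two Groups

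The average two-group problem is about as hard as the hardest one. Running two trees in succession gives $c^*(\mathbf z)\le c^*(\mathbf y)+c^*(\mathbf y\oplus\mathbf z)$. Averaging over $\mathbf y$ yields

$$c^*(\mathbf z)\le 2D\qquad\text{for all }\mathbf z\in\{0,1\}^M.\tag{1}$$

If $\mathbf z$ is a hardest labeling, one member of each pair $\{\mathbf y,\mathbf y\oplus\mathbf z\}$ costs at least $c^*(\mathbf z)/2$. Hence at least half of all labelings cost at least $D/2$.

Our main result is that $D$ and the entropy together account for the cost of object identification.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\mathbf B$ and $\Pi$ with unit query costs,*

$$\max\{H(\Pi),D\}\le c_{\rm id}\le C\big(H(\Pi)+(1+\lambda)D\big).\tag{2}$$

*In particular, $c_{\rm id}=\Theta(\log M+D)$ under the uniform prior.*

*Proof.* In Appendix B. □

The proof pays for balanced queries out of the entropy and looks for further inexpensive ways to isolate objects. When none is left, the queries can be approximated on the remaining objects by a small family. Trees built from such families are too few to compute most labelings, as in Shannon's counting argument [12]. So the trees for the two-group problems can be converted into one tree that isolates a constant fraction of the objects.

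### 2.1 Few Queries

The entropy term can dominate only when there are very many queries.

**Corollary 1.** *Under the uniform prior, $c_{\rm id}=O(D+\log\log(N+2))$. If also $N\le2^{\sqrt M}$, then $c_{\rm id}=\Theta(D)$, and at least half of the labelings $\mathbf y\in\{0,1\}^M$ satisfy $c^*(\mathbf y)=\Omega(c_{\rm id})$.*

*Proof.* In Appendix C. □

Thus, on these instances, modified Group GBS or any other algorithm can improve on the best tree that ignores the labels by at most a constant factor, for at least half of all two-group labelings.

### 2.2 Many Groups

We next bound the excess of $c^*(\mathbf y)$ over $H(\mathbf y)$ for any number of groups. A set of objects is *shattered* if each of its splits into two parts is made by some query. Inside such a set, Huffman coding can be carried out exactly.

**Theorem 2.** *Let $\tau=W+1$. For every $\mathbf B$ and $\Pi$ with unit query costs, there is a tree $T_0$ whose leaves are all shattered and for which*

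$$c_{\rm avg}(T_0)\le W(\log\tau+\log\log\tau+\lambda+12).$$

*Consequently, every grouping $\mathbf y$ satisfies*

$$c^*(\mathbf y)\le H(\mathbf y)+W(\log\tau+\log\log\tau+\lambda+13).\tag{3}$$

*Proof.* In Appendix D. □

The tree $T_0$ does not depend on $\mathbf y$. Under the uniform prior, the leading term in (3) cannot be improved.

**Theorem 3.** *For every sufficiently large integer $w$, there is a problem $(\mathbf B,\Pi,\mathbf y)$ with uniform prior, unit query costs and $W\le w$ such that*

$$c^*(\mathbf y)\ge H(\mathbf y)+w\big(\log w-2\log\log w-O(1)\big).$$

*In this problem, $H(\mathbf y)\le\log w$.*

*Proof.* In Appendix E. □

Among uniform-prior problems with $W\le w$, the worst excess over the entropy is therefore $w(\log w\pm O(\log\log w))$. Since $D\le W$, Theorem 3 also rules out the bound $c^*(\mathbf y)=O(H(\mathbf y)+D)$ for general groupings.

## 3 Conclusions

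With unit costs and a uniform prior, identifying an object costs, up to a constant factor, its entropy plus the cost of identifying one random bit about it. For arbitrary groups, the worst excess over the entropy is asymptotically $W\log W$. We have not determined whether the term $\lambda D$ in (2) is needed for nonuniform priors. Unequal query costs and efficient constructions also remain open.

## References

[1] M. Garey, "Optimal binary identification procedures," *SIAM Journal on Applied Mathematics*, vol. 23, pp. 173–186, 1972.

[2] S. Dasgupta, "Analysis of a greedy active learning strategy," *Advances in Neural Information Processing Systems*, 2004.

[3] L. Hyafil and R. Rivest, "Constructing optimal binary decision trees is NP-complete," *Information Processing Letters*, vol. 5, pp. 15–17, 1976.

[4] G. Bellala, S. Bhavnani, and C. Scott, "Extensions of generalized binary search to group identification and exponential costs," *Advances in Neural Information Processing Systems*, 2010.

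[5] D. Golovin, A. Krause, and D. Ray, "Near-optimal Bayesian active learning with noisy observations," *Advances in Neural Information Processing Systems*, 2010.

[6] G. Bellala and C. Scott, "Modified group generalized binary search with near-optimal performance guarantees," University of Michigan, 2010.

[7] F. Cicalese, E. Laber, and A. Saettler, "Decision trees for function evaluation: Simultaneous optimization of worst and expected cost," *Algorithmica*, vol. 79, pp. 763–796, 2017.

[8] M. Moshkov, "On conditional tests," *Soviet Physics Doklady*, vol. 27, pp. 528–530, 1982.

[9] T. Hegedűs, "Generalized teaching dimensions and the query complexity of learning," *Proceedings of COLT*, pp. 108–117, 1995.

[10] N. Bshouty and W. Makhoul, "On polynomial time constructions of minimum height decision tree," *Proceedings of ISAAC*, 2018.

[11] S. Arunachalam, A. S. Gilani, and N. S. Mande, "Optimal quantum-classical separations for exact learning," arXiv:2609.38073, 2026.

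[12] C. Shannon, "The synthesis of two-terminal switching circuits," *Bell System Technical Journal*, vol. 28, pp. 59–98, 1949.

[13] N. Sauer, "On the density of families of sets," *Journal of Combinatorial Theory, Series A*, vol. 13, pp. 145–147, 1972.

[14] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, vol. 2, pp. 127–151, 1987.

[15] R. Dudley, "Central limit theorems for empirical measures," *Annals of Probability*, vol. 6, pp. 899–929, 1978.

[16] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension," *Journal of Combinatorial Theory, Series A*, vol. 69, pp. 217–232, 1995.

[17] A. Wald, "Sequential tests of statistical hypotheses," *Annals of Mathematical Statistics*, vol. 16, pp. 117–186, 1945.

## Appendix A. Short Review on Shattered Sets

In the proofs we add the trivial queries $\emptyset$ and $\Theta$ to $Q$, and we allow repeated queries. Both can be deleted from a tree without increasing any depth.

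A tree of depth at most $t$ with leaf labels in $\{0,1\}$ can be *padded* to a complete tree of depth $t+1$. At and below a leaf labeled 1, ask $\Theta$ at every node; at and below a leaf labeled 0, ask $\emptyset$. The last answer of each object is then its label.

**Definition 1. (Shattering)** *A family of sets shatters $S$ if every subset of $S$ is the intersection of $S$ with a member of the family. Its VC dimension is the largest size of a shattered set.*

Unless stated otherwise, the family is $Q$. Singletons are shattered, and so are subsets of shattered sets. Taking the symmetric difference of every member with one fixed set does not change which sets are shattered.

**Theorem 4** (Sauer–Shelah [13])**.** *A family of subsets of an $n$-element set with VC dimension at most $v$ has at most $\sum_{i\le v}\binom ni$ members.*

**Theorem 5** (Haussler–Welzl [14], with fixed accuracy)**.** *There is an absolute constant $C_0$ with the following property. Let a family of subsets of a finite nonempty set $U$ have VC dimension at most $v$, where $v\ge1$. Then, with probability at least $1/2$, a sequence of $\lceil C_0v\rceil$ independent uniform points of $U$ meets every member of size at least $|U|/8$.*

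We also use three standard facts:

- $\sum_{i\le\rho n}\binom ni\le2^{H_2(\rho)n}$ for $\rho\le1/2$.
- A Huffman code has expected length at most the entropy plus 1.
- A positive integer random variable with mean at most $\mu$ has entropy at most $\log(e\mu)$.

## Appendix B. Proof of Theorem 1

The lower bounds follow from Kraft's inequality and from $c_{\rm id}\ge c^*(\mathbf y)$. For the upper bound, let $d(\theta)$ be the average of $d_{T^*_{\mathbf y}}(\theta)$ over $\mathbf y\in\{0,1\}^M$. Then $\sum_i\pi_id(\theta_i)=D$. Also $d(\theta)\ge1/2$, because at least half of the labelings are nonconstant.

First find the weight class of $\theta$ by solving at most $\lceil\lambda\rceil$ two-group problems. By (1), this costs at most $2\lceil\lambda\rceil D$. Then apply Lemma 1 to that class $R_0$. Its probabilities differ by a factor of at most 2, so $|R_0|\le2/\pi_i$ for each $\theta_i\in R_0$. The second step therefore costs

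$$O\Big(\sum_i\pi_i\big(\log(2/\pi_i)+d(\theta_i)\big)\Big)=O(H(\Pi)+D).$$

This proves (2), given the following lemmas.

**Lemma 1.** *Every nonempty $R_0\subseteq\Theta$ is separated by a tree $T$ with*

$$\sum_{\theta\in R_0}d_T(\theta)=O\Big(|R_0|\log|R_0|+\sum_{\theta\in R_0}d(\theta)\Big).$$

*Proof.* We proceed in stages. Let $R\subseteq R_0$ be the set of objects entering a stage, and let $r=|R|$. Let $A$ consist of the $\lceil r/2\rceil$ members of $R$ with smallest $d$. Put $\delta=\max_{\theta\in A}d(\theta)$ and $t=\lceil20\delta\rceil$.

Cut every $T^*_{\mathbf y}$ off at depth $t$, and label the new leaves arbitrarily. For uniform $\mathbf y$, each $\theta\in A$ is cut off with probability at most $1/20$. By averaging, we can fix the labels outside $A$ so that the hypothesis of Lemma 2 holds. We obtain $G\subseteq A$ with $|G|\ge r/40$, separated by a tree $T_G$ of depth $O(\delta+\log r)$.

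Let $\mathbf g$ be the indicator of $G$. For uniform $\mathbf y$, each member of $G$ finishes both $T^*_{\mathbf y}$ and $T^*_{\mathbf y\oplus\mathbf g}$ within $t$ queries each with probability at least $9/10$. Fix a $\mathbf y$ for which at least half of $G$ does so.

The stage runs both trees for at most $t$ queries each. If both finish and return different labels, the object is in $G$; we run $T_G$ and stop. Otherwise the object enters the next stage. The resulting tree separates $R_0$.

If $r'$ objects enter the next stage, then $r-r'\ge r/80$. The number of queries in this stage, summed over $R$, is at most

$$2tr+(r-r')\,O(\delta+\log r)=O\big((r-r')(\delta+\log|R_0|)\big).$$

Let $d_{(1)}\ge d_{(2)}\ge\cdots$ be the values of $d$ on $R_0$. At least $\lceil r/2\rceil$ members of $R$ have $d\ge\delta$, so

$$(r-r')\delta\le\sum_{k=r'+1}^{r}d_{(\lceil k/2\rceil)}.$$

Over all stages, the right sides sum to at most $2\sum_{\theta\in R_0}d(\theta)$. □

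For the remaining lemmas, an *extended tree* may use *guesses* $\{\theta\}$ as well as queries from $Q$. Consider an extended tree $T$ applied to a set $X$, and let $X_a$ be the part of $X$ reaching node $a$.

- An internal node $a$ is *lopsided* if one child receives fewer than $|X_a|/16$ objects.
- The *price* $p(T)$ is the sum of $|X_a|$ over the lopsided nodes.
- An object is *isolated* if it is the only member of $X$ at its leaf. Let $i(T)$ be the number of isolated objects.

Splitting a node never increases the sum of $|X_a|\log|X_a|$ over the current leaves. A split that is not lopsided decreases this sum by at least $H_2(1/16)|X_a|\ge|X_a|/3$. Therefore

$$\sum_{\theta\in X}d_T(\theta)\le p(T)+3|X|\log|X|.\tag{4}$$

Given $\kappa\ge1$, call $X$ *stuck* if $|X|\ge2$ and every extended tree on $X$ with at least two nonempty leaves has $p(T)>\kappa\,i(T)$.

Every $X$ with $|X|\ge2$ has an extended tree $R_X$ such that

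$$p(R_X)\le\kappa\,i(R_X),\quad\text{and every nonempty leaf is a singleton or is stuck.}\tag{5}$$

Indeed, if $X$ is stuck, take the tree with one node. Otherwise take a tree witnessing that $X$ is not stuck, and apply induction to its leaves of size at least 2.

**Lemma 2.** *Let $A$ be a nonempty set of $n$ objects, and let $t\ge1$ be an integer. Suppose each $\mathbf y\in\{0,1\}^A$ has a labeled tree $T_{\mathbf y}$ of depth at most $t$, and that the number of objects of $A$ mislabeled by $T_{\mathbf y}$ is at most $n/20$ on average over $\mathbf y$. Then some $G\subseteq A$ with $|G|\ge n/20$ is separated by a tree over $Q$ of depth $O(t+\log n)$.*

*Proof.* For $n\le20$, take a single object. Assume $n>20$, and pad each $T_{\mathbf y}$ to depth $t'=t+1$. Let $\kappa=100C_1t'$, where $C_1$ is the constant in Lemma 3. Fix the trees $R_X$ of (5) and the families $\mathcal N_X$ of Lemma 3, independently of $\mathbf y$.

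Build an extended tree $U_{\mathbf y}$ on $A$ in $t'$ rounds. Initially, its only leaf is associated with the root of $T_{\mathbf y}$. In each round, do the following at every leaf whose set $X$ has at least two objects. Let $a$ be the associated node of $T_{\mathbf y}$, and let $q_a$ be its query.

1. Attach $R_X$.
2. At each stuck leaf $X'$ of $R_X$, ask a query $\hat q\in\mathcal N_{X'}$ that differs from $q_a$ on the fewest objects of $X'$.
3. Associate the two resulting leaves with the corresponding children of $a$.

The stuck sets in one round are disjoint and are determined by the earlier choices of $\hat q$. By Lemma 3, a round therefore has at most $2^{C_1n/\kappa}$ possible outcomes. So at most $2^{n/100}$ different trees occur as $U_{\mathbf y}$.

Call an object *misrouted* if, in some round, its answer to $\hat q$ differs from its answer to $q_a$. At most $t'C_1n/\kappa=n/100$ objects are misrouted. If an object is neither isolated nor misrouted, its last answer in $U_{\mathbf y}$ is its label under $T_{\mathbf y}$.

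For at least half of the labelings $\mathbf y$, the tree $T_{\mathbf y}$ makes at most $n/10$ errors. Suppose that $i(U_{\mathbf y})<n/10$ for all of these. Each of them is then within Hamming distance $0.21n$ of the vector of last answers in $U_{\mathbf y}$. Hence

$$2^{n-1}\le2^{n/100}\,2^{H_2(0.21)n}\le2^{0.76n},$$

which is false for $n>20$. Thus some $U=U_{\mathbf y}$ isolates at least $n/10$ objects.

Each object is counted in $i(R_X)$ for at most one attached tree. By (5), step 1 has total price at most $\kappa n$, and step 2 has total price at most $t'n$. Put

$$\ell=\lceil20(\kappa+t'+3\log n)\rceil=O(t+\log n).$$

By (4), at most $n/20$ objects have depth greater than $\ell$. So the set $G$ of isolated objects of depth at most $\ell$ has size at least $n/20$.

It remains to remove the guesses. Walk down $U$ for at most $\ell$ steps, asking the queries from $Q$ as usual. At a guess, put the guessed object on a list and follow the branch "no". If the walk ends at a singleton leaf, put its object on the list too.

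The list has at most $\ell+1$ entries and is determined by the answers received. If $\theta\in G$, the walk follows the true path of $\theta$ until it guesses $\theta$ or reaches its leaf, so $\theta$ is listed. Since the rows of $\mathbf B$ are distinct, at most $\ell$ further queries separate the listed objects. This gives a tree over $Q$ of depth at most $2\ell$ that separates $G$. □

The next proof follows the packing and chaining arguments of Dudley [15] and Haussler [16]. Its additional ingredient, Lemma 4, bounds the relevant VC dimension in proportion to the scale. This makes the sum over scales converge.

**Lemma 3.** *There is an absolute constant $C_1$ such that every stuck set $X$ has a family $\mathcal N_X\subseteq Q$ with $\log|\mathcal N_X|\le C_1|X|/\kappa$, for which every $q\in Q$ differs from some member of $\mathcal N_X$ on at most $C_1|X|/\kappa$ objects of $X$.*

*Proof.* Let $n=|X|$, and give $Q$ the distance $|X\cap(q\triangle q')|$. Consider a ball with center $q_0$ and radius $r=2^{-j}n\ge64n/\kappa$, where $j\ge0$ is an integer. Extend $q_0$ to a maximal family $q_0,q_1,\dots,q_m$ in this ball with pairwise distances greater than $r/2$. The balls of radius $r/2$ about these queries cover the original ball.

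Suppose $m\ge1$. For $i\ge1$, let $Z_i=X\cap(q_i\triangle q_0)$, so that $r/2<|Z_i|\le r$. Lemma 4 gives $Z_i^\circ\subseteq Z_i$ with

$$|Z_i\setminus Z_i^\circ|\le r/8,\qquad |Z_i^\circ|>3r/8,$$

on which $Q$ has VC dimension less than $v:=160r/\kappa$. Singletons are shattered, so $v>1$. Put $s=\lceil C_0v\rceil\le(C_0+1)v$.

Call a sequence in $(Z_i^\circ)^s$ *good for $i$* if it meets every set $Z_i^\circ\cap(q\triangle q_i)$, $q\in Q$, of size at least $|Z_i^\circ|/8$. By Theorem 5, at least $\frac12(3r/8)^s$ sequences are good for $i$.

No sequence is good for two different indices $i$ and $k$. Such a sequence would lie in $Z_k$, and so would miss

$$Z_i^\circ\cap(q_k\triangle q_i)=Z_i^\circ\setminus Z_k.$$

This set would then have fewer than $r/8$ elements, giving $|Z_i\setminus Z_k|<r/4$. By symmetry, $|Z_k\setminus Z_i|<r/4$. The distance between $q_i$ and $q_k$ would be less than $r/2$, a contradiction.

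It follows that $\frac m2(3r/8)^s\le n^s$. Thus $m+1\le3(2^{j+3}/3)^s\le2^{(j+3)s}$, and

$$\log(m+1)\le160(C_0+1)(j+3)2^{-j}\,n/\kappa.$$

This bound also holds for $m=0$.

Start with the ball of radius $n$ about $\emptyset$, and refine repeatedly until the radius is below $64n/\kappa$. Let $\mathcal N_X$ be the set of final centers. Since $\sum_{j\ge0}(j+3)2^{-j}=8$, we may take $C_1=1280(C_0+1)$. □

**Lemma 4.** *Let $X$ be stuck, let $q,q'\in Q$, and suppose $Z=X\cap(q\triangle q')$ is nonempty. Then there is $Z^\circ\subseteq Z$ with $|Z\setminus Z^\circ|\le8|X|/\kappa$ such that every shattered subset of $Z^\circ$ has fewer than $160|Z|/\kappa$ elements.*

*Proof.* Remove from $Z$ disjoint shattered sets $S_1,\dots,S_m$, each of size at least $160|Z|/\kappa$, until no more can be removed. Let $Z^\circ$ be the remainder, and let $s=\sum_j|S_j|$. We may assume $m\ge1$.

Build an extended tree on $X$ by first asking $q$ and $q'$. Then, for $j=1,\dots,m$ in turn, apply Lemma 5 at every current leaf contained in $Z$, using the part of $S_j$ at that leaf. The price is at most

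$$2|X|+40m|Z|\le2|X|+\kappa s/4.$$

The tree isolates at least $s/2>0$ objects, so it has at least two nonempty leaves. Because $X$ is stuck, $2|X|+\kappa s/4>\kappa s/2$. Hence $s<8|X|/\kappa$. □

The last lemma combines binary search in $S$ with a likelihood-ratio stopping rule of the kind introduced by Wald [17].

**Lemma 5.** *If $S\subseteq X$ is shattered, some extended tree on $X$ of price at most $40|X|$ isolates at least half of $S$.*

*Proof.* We may assume $S\ne\emptyset$. Let $\eta=|S|/|X|$. At a node with nonempty set $Y$, put $s=|S\cap Y|$ and apply the first rule that fits.

1. If $s<\eta|Y|/2$, stop.
2. If $s=1$, guess the member of $S\cap Y$ and stop.
3. Otherwise, ask a query containing exactly $\lfloor s/2\rfloor$ members of $S\cap Y$, and continue at both children.

Rule 1 abandons at most $\eta|X|/2=|S|/2$ members of $S$, and rule 2 isolates the rest. The nodes using rule 2 have disjoint sets, so their total price is at most $|X|$.

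Give each node the potential $\phi=\sqrt{s|Y|}$. By the Cauchy–Schwarz inequality, the potentials of its children sum to at most $\phi$. At a lopsided node using rule 3, the larger child receives a fraction $\sigma\in[1/3,2/3]$ of $S\cap Y$. The potentials of the children then sum to at most

$$\Big(\sqrt\sigma+\tfrac14\sqrt{1-\sigma}\Big)\phi\le\tfrac{25}{26}\,\phi.$$

Since rule 1 did not apply, $\phi\ge|Y|\sqrt{\eta/2}$. The potential therefore drops by at least $|Y|\sqrt{\eta/2}/26$.

The initial potential is $|X|\sqrt\eta$. Hence the nodes using rule 3 have total price at most $26\sqrt2\,|X|<37|X|$. □

## Appendix C. Proof of Corollary 1

Let $t=\lfloor20D\rfloor$. By Markov's inequality, for at least half of the labelings $\mathbf y$, at most $M/10$ objects have depth greater than $t$ in $T^*_{\mathbf y}$. Cut these trees off at depth $t$ and pad them. There are at most $(N+2)^{2^{t+1}}$ padded trees, so

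$$2^{M-1}\le(N+2)^{2^{t+1}}\,2^{H_2(0.1)M}.$$

Since $H_2(0.1)<1/2$, this gives $2^{t+1}\log(N+2)\ge M/4$ for $M\ge4$. Thus

$$\log M\le20D+3+\log\log(N+2),$$

which also holds for $M<4$. Together with Theorem 1 and $D\ge1/2$, this proves the first assertion.

If $N\le2^{\sqrt M}$, then $\log\log(N+2)\le\frac12\log M+1$, so $\log M\le40D+8=O(D)$. The remaining assertions follow from Theorem 1 and the observation after (1). □

## Appendix D. Proof of Theorem 2

Let $k=16\tau\log\tau$. Since $\tau\ge2$ and $H_2(1/k)\le\log(ek)/k$, we have $\tau H_2(1/k)\le1/2$.

In each weight class, apply Lemma 6 repeatedly to the objects not yet placed in a set $G$. Let $J(\theta)$ be the number of the application that places $\theta$, and let $I(\theta)$ be its index in that application. Averaged uniformly over a class, $J$ has mean at most 2 and $I$ has mean at most $k$. Under $\Pi$, these means at most double. The triple consisting of the weight class, $J$ and $I$ therefore has entropy at most

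$$\lambda+\log(4e)+\log(2ek)\le\lambda+\log\tau+\log\log\tau+10.$$

The tree $T_0$ first determines this triple by reading its Huffman codeword one bit at a time. Each bit is a two-group problem and takes at most $W$ queries. It then runs the tree supplied by the relevant application of Lemma 6, using at most $W$ more queries. Every leaf is shattered, and the cost is as claimed.

Given $\mathbf y$, continue at each leaf with a Huffman tree for the conditional distribution of the label. Every split that it needs is available, because the leaf is shattered. This adds at most $H(\mathbf y)+1$ expected queries and proves (3).

**Lemma 6.** *For every nonempty $A\subseteq\Theta$, there are a tree $T$ of depth at most $W$, a set $G\subseteq A$ with $|G|\ge|A|/2$, and an index $I:G\to\{1,2,\dots\}$ with $\sum_{\theta\in G}I(\theta)\le k|G|$, such that the members of $G$ having any given leaf and index form a shattered set.*

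*Proof.* For each nonempty set $X$, fix a maximal list of disjoint shattered subsets, each of size at least $|X|/k$. Let $X^\circ$ be the remainder. By Theorem 4, the queries have at most $2^{H_2(1/k)|X|}$ different intersections with $X^\circ$.

Let $n=|A|$. For each $\mathbf y\in\{0,1\}^A$, take a tree of depth at most $W$ that computes it, and pad the tree to depth $\tau$. Send $A$ down the tree as follows. When a set $X_a$ arrives at an internal node $a$, remove the sets on its list and split $X_a^\circ$ by the query at $a$. Let $G_{\mathbf y}$ be the set of all removed objects.

The sets on each level are disjoint. Hence the entire collection $(X_a)_a$, including the sets at the leaves, takes at most $2^{\tau H_2(1/k)n}\le2^{n/2}$ values as $\mathbf y$ varies. This collection determines $G_{\mathbf y}$. Through the last answers, it also determines $\mathbf y$ outside $G_{\mathbf y}$. Therefore

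$$2^n\le2^{n/2}\,2^{\max_{\mathbf y}|G_{\mathbf y}|}.$$

Choose $\mathbf y$ with $|G_{\mathbf y}|\ge n/2$. Let $T$ be its unpadded tree, and let $G=G_{\mathbf y}$.

Number the removed sets consecutively along each path from the root, and let $I(\theta)$ be the number of the set containing $\theta$. A leaf of $T$ determines the padded path, so a leaf and an index determine one removed set.

Suppose $m_a$ sets are removed at node $a$. They contain at least $m_a|X_a|/k$ objects. Each $\theta\in G$ belongs to $X_a$ at every node on its path up to and including the node where it is removed. Thus

$$\sum_{\theta\in G}I(\theta)\le\sum_am_a|X_a|\le k|G|.\qquad\square$$

## Appendix E. Proof of Theorem 3

Let $K=\lfloor w/\log w\rfloor$ and $b=w-K-1$. An object is a pair $(z,u)$. Here $z\in\{1,\dots,K\}$, and $u$ is a table holding an address $u_h\in\{0,1\}^b$ for every $h\in\{0,1\}^K$. The prior is uniform, and the group of $(z,u)$ is $z$. Thus $H(\mathbf y)=\log K\le\log w$.

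The queries are all sets defined by $u$ alone, together with the sets

$$q_{h,v}=\{(z,u):h_z=1,\ u_h=v\},\qquad h\in\{0,1\}^K,\ v\in\{0,1\}^b.$$

These queries distinguish every pair of objects.

Let $f$ be any two-group labeling. The vector $h=(f(1,u),\dots,f(K,u))$ depends only on $u$, so $K$ queries reveal it. Another $b$ queries reveal $u_h$. The query $q_{h,u_h}$ then returns $f(z,u)$. Hence $W\le w$.

Now let $T$ be any tree that identifies $z$, and fix one description of the query at each node. Say that $(z,u)$ *hits* $h$ if its path contains $q_{h,u_h}$. Put

$$r=\lfloor\log K-\log\log K\rfloor,\qquad t=r\big(b-2\lceil\log w\rceil-1\big).$$

For fixed $u$, the paths of the $K$ objects $(z,u)$ can branch only at a query that hits a new $h$. The answers at the branching nodes form a prefix code for $z$. By Kraft's inequality, at most $2^r$ values of $z$ hit fewer than $r$ different vectors $h$. This event therefore has probability at most $1/\log K$.

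Next suppose that an object has depth at most $t$ and hits at least $r$ different vectors. There are at most $2^t$ leaves of depth at most $t$, and at most $t^r$ ways to select $r$ nodes on the path to each. For selected queries $q_{h,v}$ with distinct vectors $h$, the probability that $u_h=v$ for all of them is $2^{-br}$. Since $t\le w^2$, the probability of this second event is at most

$$2^t\,t^r\,2^{-br}\le2^{-r}.$$

Outside these two events, the depth exceeds $t$. We have $r\ge\log w-2\log\log w-O(1)$ and $t=rw(1-O(1/\log w))$. Consequently,

$$c_{\rm avg}(T)\ge t\Big(1-\frac1{\log K}-2^{-r}\Big)\ge w\big(\log w-2\log\log w-O(1)\big).$$

Subtracting $H(\mathbf y)\le\log w$ changes only the $O(1)$ term. □
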